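# A polynomial–exponential gap for lexicographic comparisons in stationary possibilistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process, Possibility theory, Lexicographic comparisons, Turnpike theorem

**Abstract.** The optimistic lexicographic criterion for possibilistic Markov Decision Processes compares matrices whose number of lines may grow exponentially with the horizon. This paper asks how far down these matrices two actions can first differ, when all columns are kept and a missing line ranks last. We prove that, in every finite stationary process, there is nothing between polynomial and exponential depth. Along each residue class of horizons modulo some period, either the same action eventually always wins within polynomially many lines, or the two actions tie on exponentially many lines. Consequently, a single periodic rule is optimal on the first $l$ lines, for every $l$, provided that the last $O(\log l)$ steps are played optimally. This logarithmic order cannot be improved. The constants depend on the process, and the proof does not compute them.

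## 1. Introduction

Possibilistic Markov Decision Processes [12] model sequential decisions when plausibility and preference are ordinal. Their qualitative utilities leave many policies tied, a phenomenon known as the drowning effect. Fargier and Sabbadin [7] introduced lexicographic refinements that break such ties in one-step problems. Ben Amor, El Khalfi, Fargier and Sabbadin extended them to finite-horizon problems [3] and to stationary processes [2]. A policy is then evaluated by a matrix with one line for each trajectory.

Since these matrices are very large, the algorithms of [2] keep only their top part. This raises a question: *how many lines must be read to separate two actions, as the horizon $E$ grows?* It is natural to expect that budgets such as $E^{\log E}$ or $2^{\sqrt E}$ lines reveal preferences which no polynomial budget reveals. We show that, for the optimistic criterion and a fixed process, this never happens at large horizons. We also show that the preferences visible within such budgets are eventually periodic in $E$. This provides a substitute for the convergence statement of [2, Proposition 10], to which we give a counterexample.

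Results on the long-run form of optimal decisions are called turnpike theorems. For probabilistic MDPs they go back to Brown [4] and Shapiro [13]; see the survey [8]. Finding an exactly optimal first action is nevertheless EXPTIME-complete when the horizon is written in binary [1]. When only one line is kept, our equations are max-plus linear, and eventual periodicity is classical for such systems [5,6]. When there are no decisions, they are linear recurrences with polynomial values. Garoufalidis [9] described the leading terms of such recurrences in one variable, using series close to those of Section 4.1. The number of paths in a finite graph also obeys a familiar polynomial–exponential alternative [14]. Our problem involves both maximization and the cancellation of arbitrarily many common lines, and these results do not cover it.

Section 2 recalls the model. Section 3 states the main results and shows that they are sharp. Section 4 presents the propositions on which they rest. Proofs are in Appendix A.

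## 2. Background and notations

### 2.1. Lexicographic comparison of policies

A stationary possibilistic MDP (ΠMDP) has a finite set $S$ of states, a finite nonempty set $A_s$ of actions in each state, normalized possibility distributions $\pi(\cdot|s,a)$, and a utility function $\mu$ on $S$. A trajectory of horizon $E$ consists of $E$ transitions of nonzero possibility. It is described by its vector of utilities and possibilities $(\mu_0,\pi_1,\mu_1,\dots,\pi_E,\mu_E)$.

Trajectories are compared by leximin: their vectors are sorted in increasing order, and the first difference decides. The ordered matrix of a policy lists its trajectories from best to worst. The optimistic criterion lmax(lmin) prefers the matrix that is better on the first line where the two differ. Policies may depend on the history and on the number of remaining steps.

A missing line ranks below every actual line. Some such convention is needed for dynamic programming. The preference for the shorter matrix suggested in [2, Section 3.3] is not monotonic: for lines $\tau_1\succ\tau_2\succ\tau_3$, it ranks $\{\tau_1\}$ above $\{\tau_1,\tau_2\}$, and adding $\tau_3$ to both reverses the ranking. The convention is immaterial when all actions have equally many successors, as in the experiments of [2].

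Let $V_E(s)$ be the optimal matrix from $s$ at horizon $E$, and let $Q_E(s,a)$ be the optimal matrix when the first action is $a$.

### 2.2. Matrices as polynomials

Let $\alpha_1<\dots<\alpha_k$ be the degrees occurring in the process. The *cost* of a line is the vector $m$ whose coordinate $m_i$ counts its entries equal to $\alpha_i$. Costs are ordered lexicographically. Among lines of equal length, smaller cost means better for leximin.

We identify a matrix with the sum of the monomials $x^m=x_1^{m_1}\cdots x_k^{m_k}$ of its lines. From now on, a *matrix* is any finite sum of such monomials with $m\in\mathbb Z^k$, repetitions allowed.

Matrices belong to the Hahn field $K$ of series $\sum c_mx^m$ with rational coefficients and well-ordered support in $\mathbb Q^k$. The *valuation* $\operatorname{val}y$ is the least exponent of $y$, with $\operatorname{val}0=\infty$. A series is positive when the coefficient of its least exponent is positive. This makes $K$ an ordered field, and its order extends lmax(lmin). Writing $x_{\alpha_i}$ for $x_i$, value iteration becomes $V_0(s)=x_{\mu(s)}$ and

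$$Q_{t+1}(s,a)=\sum_{s':\,\pi(s'|s,a)>0}x_{\mu(s)}\,x_{\pi(s'|s,a)}\,V_t(s'),\qquad V_{t+1}(s)=\max_{a\in A_s}Q_{t+1}(s,a).\tag{1}$$

The first $l$ lines of a sum depend only on the first $l$ lines of its terms. They can therefore be computed by truncating at each step, as in [2].

Two series *agree below* $m$ if their difference has valuation at least $m$. Let $N(X,m)$ be the number of lines of the matrix $X$ with cost at most $m$. For matrices,

$$X\le Y\ \text{ and }\ X,Y\text{ agree below }m\quad\Longrightarrow\quad N(X,m)\le N(Y,m).\tag{2}$$

### 2.3. Optimal actions need not converge

**Example 1.** Take a deterministic cycle $s_0\to s_1\to s_2\to s_3\to s_0$ with utilities $1,\frac12,\frac12,1$. From a fifth state, action $a$ leads to $s_0$ and action $a'$ to $s_2$. Counting the entries equal to $\frac12$ shows that $a$ is strictly better when $E\equiv1\pmod4$, and that $a'$ is strictly better when $E\equiv3\pmod4$. Thus the optimal first action does not converge, contrary to [2, Proposition 10].

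## 3. The depth of lexicographic comparisons

### 3.1. The gap

**Definition 1.** The *depth* $\operatorname{dep}_E(s,a,a')$ is the index of the first line on which $Q_E(s,a)$ and $Q_E(s,a')$ differ. It is infinite if these matrices are equal.

**Theorem 1.** *For every ΠMDP, under the optimistic criterion of Section 2.1, there are positive integers $p,d,E_0$ and a real $\rho>1$ with the following property. For each state $s$, each pair $a,a'\in A_s$ and each residue $r$ modulo $p$, one of two cases holds.*

1. *The same action is strictly better, and $\operatorname{dep}_E(s,a,a')\le E^d$, for all $E\ge E_0$ with $E\equiv r$.*
2. *$\operatorname{dep}_E(s,a,a')>\rho^E$ for all $E\ge E_0$ with $E\equiv r$.*

No assumption is made on the transition graph or on the number of degrees.

**Corollary 1.**

(a) *If $E\ge E_0$ and $E^d\le l\le\rho^E$, the ranking of the actions in each state by their first $l$ lines is independent of $l$ and depends only on $E\bmod p$.*

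(b) *If the matrices $V_E(s)$ have $2^{o(E)}$ lines, then the sets of exactly optimal actions are eventually periodic in $E$.*

### 3.2. Periodic policies

**Theorem 2.** *For every ΠMDP, under the same criterion, there are decision rules $\delta_0,\dots,\delta_{p-1}$ and a constant $C$ such that the following holds for every $l\ge1$. Consider the policy which, with $t$ steps remaining, plays $\delta_{t\bmod p}$ if $t>C\log(2l)$ and an optimal action otherwise. From every state $s$ and at every horizon $E$, its matrix has the same first $l$ lines as $V_E(s)$.*

Neither the rules nor their period depend on $l$. Asking for more lines only lengthens the final phase.

### 3.3. Sharpness

All possible transitions in the next two examples have possibility 1. The first example shows that every polynomial degree occurs.

**Example 2.** Take states $s_0,\dots,s_d$ with $d\ge1$. For $i<d$, the only action in $s_i$ leads to $s_i$ or $s_{i+1}$, and $s_d$ is absorbing. From another state, $a$ leads to $s_0$, while $a'$ leads to $s_0$ or $s_d$. All utilities are 1, so all lines are equal. Action $a$ has $\Theta(E^d)$ lines and $a'$ has one more. The depth is $\Theta(E^d)$.

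The second shows that periodicity can fail at exponential depth.

**Example 3.** Take states $0,\dots,6$, each with a single action leading from $i$ to $i+1$, $i+2$ or $i+4$ modulo 7. State 0 has a fourth successor $g$, which leads to an absorbing state $z$. From another state $s$, action $a$ leads to 6 and action $a'$ to 1. All utilities are 1 except $\mu(z)=\frac12$.

Let $A$ be the adjacency matrix on $\{0,\dots,6\}$. From $i$, there are $3^t+A^{t-1}(i,0)$ trajectories of horizon $t\ge1$ that avoid $z$. Hence the numbers of all-ones lines of $Q_E(s,a)$ and $Q_E(s,a')$ differ by $n_{E-2}$, where $n_t=A^t(6,0)-A^t(1,0)$.

Every entry of $A^2+A+2I$ equals 2. So $n_{t+2}+n_{t+1}+2n_t=0$, with $n_0=0$ and $n_1=1$. It follows that $n_t$ has the sign of $\sin t\omega$, where $\cos\omega=-1/(2\sqrt2)$ and $\sin\omega>0$. Since $2\cos2\omega=-3/2$ is not an algebraic integer, $\omega$ is an irrational fraction of a full turn.

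Therefore each action wins infinitely often along every arithmetic progression, at depth at most $3^E$. Every periodic rule fails on the first $l=3^E$ lines for infinitely many $E$. The threshold in Theorem 2 cannot be replaced by $o(\log l)$.

## 4. Tame solutions to lexicographic Bellman equations

We describe the matrices by a closed formula that remains valid until exponentially many lines have been passed. Irregular decisions beyond that point cannot simply be ignored, because the lines they create at one horizon can become visible at larger horizons.

### 4.1. Regular sequences

An *affine function* is a map $t\mapsto m+tm'$ with $m,m'\in\mathbb Q^k$. Affine functions are totally ordered by their values for large $t$. We add a largest element $\infty$ and set $x^\infty=0$.

**Definition 2.** A *regular sequence* in zero variables is a polynomial in $t$ with rational coefficients. A regular sequence in $x_1,\dots,x_k$ is a sum

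$$W(t)=\sum_\lambda x_1^{\lambda t}\sum_{j\in J_\lambda}x_1^j\,R_{\lambda,j}(t).$$

Here $\lambda$ ranges over finitely many rationals, each $J_\lambda\subset\mathbb Q$ is well ordered, and each $R_{\lambda,j}$ is regular in $x_2,\dots,x_k$.

**Proposition 1.**

(a) *Regular sequences include the constants of $K$. They are closed under sums, differences, multiplication by $x^{\varphi(t)}$ for affine $\varphi$, and substitutions $t\mapsto qt+r$ with rational $q>0$ and $r$.*

(b) *A regular sequence either vanishes identically or has, for large $t$, a constant nonzero sign and an affine valuation.*

(c) *If $\gamma$ is a monomial and $F$ is regular, every sequence satisfying $y_{t+1}=\gamma y_t+F(t)$ for large $t$ is eventually equal to a regular solution.*

### 4.2. Tame sequences

Let $X=(X_t)$ be a sequence of matrices whose costs have coordinates $O(t)$. An affine function $\varphi$ is *light* for $X$ if $N(X_t,\varphi(t))$ is polynomially bounded. It is *heavy* if this number is at least $\rho^t$ for some $\rho>1$ and all large $t$.

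**Definition 3.** The sequence $X$ is *tame* if it has both of the following properties.

- **(T1)** Every affine function is light or heavy for $X$.
- **(T2)** There are a regular $W$ and a *cutoff* $\theta$, either heavy for $X$ or equal to $\infty$, such that $X_t$ and $W(t)$ agree below $\theta(t)$ for large $t$.

**Proposition 2.**

(a) *Property (T1), and tameness, are preserved by sums, by multiplication by $x^{\varphi(t)}$ for integer affine $\varphi$, by shifts, and by restriction to arithmetic progressions.*

(b) *If $X,Y$ are tame, then so is $\max(X,Y)$. Moreover, either the same one is eventually strictly larger, with a polynomially bounded first differing line, or they eventually agree below a function that is heavy for both or equal to $\infty$.*

(c) *Suppose that matrices satisfy $X_{t+1}=\gamma X_t+f(t)$ for large $t$, where $\gamma$ is a one-line matrix and $f$ satisfies (T1). Then $X$ satisfies (T1).*

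### 4.3. Systems with inputs

To argue by induction, we generalize (1) to *systems*

$$V_{t+1}(s)=\max_{a\in A_s}\Big(\sum_{s'}g_{a,s'}V_t(s')+f_a(t)\Big)\qquad\text{for large }t.\tag{3}$$

The coefficients $g_{a,s'}$ are matrices, the $f_a$ are called *inputs*, and the action sets are taken to be disjoint.

*Sampling* along a progression of step $q$ means substituting (3) into itself to obtain a $q$-step equation, and then renumbering time. The result is a system on the same states, whose actions are the $q$-step plans. Tame inputs remain tame, and regular inputs remain regular.

An action *branches* if its coefficients have at least two lines in total. A system is *deterministic* if they have exactly one line for every action. The value of $a$ is then $\gamma_aV_t(s_a)+f_a(t)$, with $\gamma_a$ a monomial.

In a deterministic system, a *path* is a sequence of actions, each available at the successor of the preceding one. A path $w$ from $s$ to $s'$ turns a value $y$ at $s'$ at time $t$ into a value

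$$w(y,t)=\gamma_wy+f_w(t)$$

at $s$ at time $t+|w|$. Time counts remaining steps, so the last action of $w$ is applied first. For a solution $U$, the path is *tight at* $t$ if $w(U_t(s'),t)=U_{t+|w|}(s)$. A *loop* is a closed path of length one.

**Proposition 3.** *Sample a deterministic system with $n$ states and regular inputs at the multiples of $n!$. There is a constant $B$ such that, for every sufficiently large $b$, every solution $U$ of the sampled system started at time $b$ from arbitrary values in $K$ has the following properties.*

(a) *Each $U_T(s)$, $T\ge b$, is obtained from $U_b$ by a tight path $a_1^{n_1}\cdots a_h^{n_h}$ with $h\le B$.*

(b) *From each state there is a path $w$ of length at most $B$, followed by a loop $v$, such that $w$ and $v$ are tight at all large times.*

**Proposition 4.** *In a nonempty system with tame inputs and no branching action, every solution by matrices has a component that is tame along some arithmetic progression.*

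**Proposition 5.** *For every solution by matrices of a system with tame inputs, there is a period $p$ such that every component is tame along every residue class modulo $p$.*

## 5. Conclusion

For the optimistic lexicographic criterion with all columns kept, two actions are separated either at polynomial depth or not before exponential depth. Comparisons of the first kind are eventually periodic. They yield one policy that serves every bound on the number of lines, apart from a logarithmic final phase.

Two questions remain. The proof is not effective, so it does not say whether the periodic rule can be computed. It also does not cover the pessimistic criterion: complementing utilities turns the maximum in (1) into a minimum, whereas our counting arguments rely on maximization through (2).

## Appendix A. Proofs

### Proof of Proposition 1

Part (a) follows from the definition, by induction on $k$.

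For (b), choose the least $\lambda$, and then the least $j$, for which $R_{\lambda,j}$ is not identically zero. By induction, $R_{\lambda,j}$ eventually has constant nonzero sign and affine valuation. For large $t$ it supplies the leading term of $W(t)$.

For (c), two solutions differ by $c\gamma^t$, so it suffices to find one regular solution. If $k=0$, take a polynomial antidifference. Otherwise, let $\lambda_0$ be the exponent of $x_1$ in $\gamma$. By linearity we may take the input to be $x_1^{\lambda t}F(t)$, with $F(t)=\sum_jx_1^jR_j(t)$. We seek a solution $x_1^{\lambda t}G(t)$, which requires

$$x_1^\lambda G(t+1)=\gamma G(t)+F(t).$$

If $\lambda=\lambda_0$, solve for each coefficient by induction. If $\lambda<\lambda_0$ or $\lambda>\lambda_0$, take respectively

$$G(t)=\sum_{n\ge0}\gamma^nx_1^{-\lambda(n+1)}F(t-1-n),\qquad G(t)=-\sum_{n\ge0}\gamma^{-n-1}x_1^{\lambda n}F(t+n).$$

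The exponents of $x_1$ tend to infinity with $n$, uniformly in $t$, so these sums are regular. □

### Proof of Proposition 2

(a) Line counts add under sums, and the smaller cutoff serves for the sum. The other operations only reparametrize affine functions.

(b) Let $\theta$ be the smaller of the two cutoffs, say that of $X$. Let $\varphi$ be the eventual valuation of the difference of the two regular sequences.

If $\varphi<\theta$, then $X_t-Y_t$ eventually has constant sign and valuation $\varphi(t)$. If $\varphi$ is heavy for both, the second alternative holds. Otherwise the first holds, because the first differing line has index at most $1+\min(N(X_t,\varphi(t)),N(Y_t,\varphi(t)))$.

If $\varphi\ge\theta$, the matrices agree below $\theta$. The second alternative holds unless $\theta$ is finite and light for $Y$. In that case $X_t$ eventually has more lines of cost $\theta(t)$, and the first alternative holds.

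In the first alternative, the maximum is eventually $X$ or eventually $Y$. In the second, it agrees with $X$ below a function that is heavy for the maximum, or infinite. It then inherits (T1) and (T2) from $X$.

(c) Dividing by $\gamma^t$, assume $\gamma=1$. Then

$$N(X_t,\varphi(t))=O(1)+\sum_{\tau<t}N(f(\tau),\varphi(t)).$$

If $\varphi$ is nonincreasing, put $\psi(\tau)=\varphi(\tau+1)$. Each summand is at most $N(f(\tau),\psi(\tau))$, with equality at $\tau=t-1$.

If $\varphi$ is increasing, put $\psi(\tau)=\varphi(M\tau)$, with $M\ge2$ a large integer. For large $\tau$, the first nonconstant coordinate of $\psi(\tau)$ exceeds that coordinate of every cost in $f(\tau)$. Hence each summand with $\tau$ large is again at most $N(f(\tau),\psi(\tau))$, with equality at $\tau=\lfloor t/M\rfloor$.

In both cases $\varphi$ is light or heavy for $X$ according as $\psi$ is light or heavy for $f$. □

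### Proof of Proposition 3

We work before sampling and put $p=n!$. Subpaths of tight paths are tight. Steps 1 and 2 use finitely many regular sequences, which do not depend on $U$. Take $b$ large enough that each has constant sign, possibly zero, from time $b$ on.

**Step 1: finding closed paths of length $p$.** Choose $L$ such that every path of length $L$ contains $p$ disjoint occurrences of one closed path $c$ with $1\le|c|\le n$.

Suppose that $czc$ is tight at $t$, with $|z|\le L$. Then $zc$ is tight at $t$ and $cz$ is tight at $t+|c|$. These paths have the same endpoints, length and multiplier. So $f_{zc}-f_{cz}$ is nonnegative at $t$ and nonpositive at $t+|c|$. It is therefore zero, and $ccz$ is tight at $t$.

We can thus gather the $p$ occurrences of $c$. For every state $s$ and every $t\ge b+L$, we obtain a tight path $wv$ producing $U_t(s)$, with $|wv|\le L$ and with $v$ closed of length $p$.

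**Step 2: bounding the number of runs.** Let $u$ be a closed path of length $p$ at $s$. A *run* of $u$ is a maximal sequence of times $t,t+p,\dots$ at which $u$ is tight. We bound the number of runs, independently of $b$ and $U_b$, by decreasing induction on $\gamma_u$.

Boundedly many runs start before $b+L$. Suppose that one starts at $t\ge b+L$. Take $wv$ from Step 1, with $v$ based at $s'$, and put $\tau=t-|w|$. Define

$$D(\sigma)=(uw)(U_\sigma(s'),\sigma)-(wv)(U_\sigma(s'),\sigma).$$

The path $wv$ is tight at $\tau-p$, while $u$ is not tight at $t-p$. The path $uw$ is tight at $\tau$. Therefore

$$D(\tau-p)<0\le D(\tau).\tag{4}$$

Put $e(\sigma)=U_{\sigma+p}(s')-v(U_\sigma(s'),\sigma)\ge0$. Since $D(\sigma)$ is $(\gamma_u-\gamma_v)\gamma_wU_\sigma(s')$ plus a regular sequence,

$$D(\sigma+p)=\gamma_vD(\sigma)+(\gamma_u-\gamma_v)\gamma_w\,e(\sigma)+R(\sigma),\tag{5}$$

where $R$ is regular and depends only on $u,w,v$. We have $e(\tau-p)=0$, so (4) gives $R(\tau-p)>0$. Hence $R$ is positive from $b$ on.

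If $\gamma_u\ge\gamma_v$, then (5) shows that $D(\sigma)\ge0$ implies $D(\sigma+p)>0$. So (4) occurs at most once in each residue class. If $\gamma_u<\gamma_v$, the same implication holds whenever $v$ is tight at $\sigma$. So (4) occurs at most once with $\tau-p$ in a given run of $v$, and the induction hypothesis applies to $v$. There are finitely many pairs $(w,v)$, which proves the bound.

**Step 3: conclusion.** Starting from $(s,T)$, follow the path $wv$ of Step 1, and repeat $v$ back to the start of its run. Continue in this way until the time is less than $b+L$, and finish with any tight path. No run is used twice. The resulting path has boundedly many pieces, each of length at most $L$ or a power of a closed path of length $p$. Sampling gives (a).

By Step 2, on each residue class, a closed path of length $p$ is eventually always tight or never tight. In the first case, the values at its base state are eventually regular on that class, by Proposition 1(c). By Step 1, for large multiples $T$ of $p$, the value $U_T(s)$ is the maximum of finitely many regular sequences, indexed by pairs $(w,v)$ with $v$ eventually always tight on the relevant class. One pair eventually always attains the maximum. Extend $w$ along $v$ until $p$ divides its length, and shift $v$ cyclically. This gives (b). □

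### Proof of Proposition 4

Make the system deterministic by adding a state $o$ of value zero, with one loop of zero input, and directing to $o$ the actions that have no successor. We must find a tame component other than $o$.

**Step 1: estimates.** Add a last variable $x_{k+1}$ and put $\Omega=x_{k+1}^{-1}$. Thus $\Omega x^m$ exceeds every integer multiple of $x^m$, but is smaller than $x^{m'}$ whenever $m'<m$. The *order* of a series in $k+1$ variables consists of the first $k$ coordinates of its valuation.

An *estimate* is a series $y=y^\circ+\Omega y^\bullet$, where $y^\circ\in K$ and $y^\bullet$ is a finite sum of monomials of $K$. Its *mark* is $\operatorname{mk}y=\operatorname{val}y^\bullet$. It *covers* $X\in K$ if $X$ and $y^\circ$ agree below the mark. In that case $X\le y$. Covering is preserved by sums and by multiplication by monomials.

If two estimates satisfy $y\ge y'$, there are two possibilities.

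- The comparison is *clear*: $y^\circ-y'^\circ$ is positive, with valuation less than both marks.
- It is a *tie*: $\operatorname{mk}y\le\operatorname{mk}y'$, and $y^\circ,y'^\circ$ agree below $\operatorname{mk}y$.

In either case, if $y,y'$ cover $X,X'$, then $y$ covers $\max(X,X')$.

Using (T2), replace each input by the estimate $\hat f_a(t)=W_a(t)+\Omega x^{\theta_a(t)}$. This gives a deterministic system with regular inputs in $k+1$ variables. Sample both systems as in Proposition 3, and keep the same notation. Each $\hat f_a$ still covers $f_a$, and both of its parts are regular. Its mark $\theta_a$ is eventually affine and heavy for $f_a$, or is infinite. All times below are large enough for these properties to hold, with a common $\rho>1$.

Let $U^b$ be the solution of the estimated system with $U^b_b=V_b$. We record four facts.

**Fact 1.** *$U^b_T(s)$ covers $V_T(s)$. If its mark $m$ is finite, then $N(V_T(s),m)\ge\rho^b$.*

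Covering follows by induction on $T$. A tight path for $U^b_T(s)$, evaluated with the true inputs, gives a matrix $X\le V_T(s)$ covered by the same estimate. The mark comes from an input at a time at least $b$, so $N(X,m)\ge\rho^b$. Now apply (2).

**Fact 2.** *If $b\le b'\le T$, then $U^{b'}_T(s)\le U^b_T(s)$ and $\operatorname{mk}U^b_T(s)\le\operatorname{mk}U^{b'}_T(s)$.*

The first inequality follows from $V_{b'}\le U^b_{b'}$. Both estimates cover the same matrix, so their comparison is a tie.

**Fact 3.** *Both parts of $U^b(s)$ are eventually regular, so its mark is eventually an affine function $\theta^b_s$, or is $\infty$. Every affine $\varphi<\theta^b_s$ is light or heavy for $V(s)$. In particular, $V(s)$ is tame if $\theta^b_s$ is heavy for it or infinite.*

By Proposition 3(b), $U^b(s)$ is eventually produced by the paths $wv^n$ from a fixed time. Proposition 1(c) applies to each of its parts. The same paths, evaluated from $V$ with the true inputs, give matrices that are covered by $U^b(s)$ and that satisfy (T1), by Proposition 2.

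Call an action *live* if, for arbitrarily large $b$, it is tight for $U^b$ at some time. For large $b$, all tight actions of $U^b$ are live.

**Fact 4.** *Let $a\in A_s$ be live, and fix $b$. For large $t$,*

$$\theta^b_s(t+1)\le\min\big(\operatorname{val}\gamma_a+\theta^b_{s_a}(t),\ \theta_a(t)\big),\tag{6}$$

*and $V_{t+1}(s)$ agrees with $\gamma_aV_t(s_a)+f_a(t)$ below $\theta^b_s(t+1)$.*

By regularity, the comparison of $U^b_{t+1}(s)$ with the estimated value of $a$ is eventually always a tie or eventually always clear. A tie gives the assertion. If it is clear, the two true values differ below $\theta^b_s(t+1)$ for all large $t$. By Fact 2, $U^{b'}_{t+1}(s)$ cannot cover both when $b'\ge b$. Then $a$ is not live.

**Step 2: a target that is reached is reached in linear time.** A *target* is a regular sequence $Z$ in $k+1$ variables such that $-Z(t)$ is an estimate for large $t$. For an estimate $y$, the terms of $y-Z(t)$ that contain $\Omega$ have positive coefficients. Hence the truth of $y\ge Z(t)$ depends only on $\operatorname{mk}y$ and on the part of $y^\circ$ below this mark.

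**Lemma.** *For every state $s$ and target $Z$ there is a constant $C$ with the following property. For all large $b$, if $U^b_T(s)\ge Z(T)$ for some $T\ge b$, then this holds for some $T\in[b,Cb]$.*

*Proof.* By Proposition 3(a), it suffices to fix a word $a_1\cdots a_h$ and prove the conclusion whenever some path $a_1^{n_1}\cdots a_h^{n_h}$, with all $n_i\ge1$, reaches $Z$ from $V_b$. We use induction on $h$, for all states and targets. The case $h=0$ is trivial.

Write $v=a_1$ and $\gamma=\gamma_v$. If $v$ is not a loop, then $n_1=1$. Apply the induction hypothesis at $s_v$ to the target $\gamma^{-1}(Z(t+1)-\hat f_v(t))$.

Suppose that $v$ is a loop. Let the rest of the path produce the estimate $y_\sigma$ at time $\sigma$, and continue it indefinitely by $y_{t+1}=\gamma y_t+\hat f_v(t)$. The corresponding true matrices $X_t\le V_t(s)$ are covered by $y_t$. Put $\Delta_t=\gamma^{-t}(y_t-Z(t))$. The increment

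$$\eta(t)=\Delta_{t+1}-\Delta_t=\gamma^{-t-1}\big(\hat f_v(t)-Z(t+1)+\gamma Z(t)\big)$$

is regular and independent of the path. If $\eta\le0$ eventually, then $y_\sigma\ge Z(\sigma)$ already, and the induction hypothesis applies. So assume that $\eta>0$ from time $b$ on, and let $T\ge\sigma$ be the first time with $\Delta_T\ge0$.

We may also assume that neither of the following statements holds, since each gives the conclusion at once:

$$V_t(s)\ge Z(t)\ \text{ for all large }t;\qquad U^t_{t+1}(s)\ge Z(t+1)\ \text{ for all large }t.\tag{7}$$

We claim that $T=O(\sigma)$, with a constant independent of $b$ and of the exponents $n_i$. We use the following observation. If $m$ has coordinates $O(\sigma)$, its comparison with the value at $t$ of a fixed affine function is the same for all $t$ beyond some time $O(\sigma)$.

Let $m_t=\operatorname{mk}(\gamma^{-t}y_t)$. Then $m_\sigma$ is infinite or has coordinates $O(\sigma)$, and

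$$m_{t+1}=\min(m_t,\psi(t)),\qquad\psi(t)=\theta_v(t)-(t+1)\operatorname{val}\gamma.$$

The function $\psi$ is affine, hence monotone, or is infinite. By the observation, beyond some time $O(\sigma)$, either $m_{t+1}=\psi(t)<\infty$ throughout, or $m_t$ is a constant $m$ that is infinite or has coordinates $O(\sigma)$.

In the first case, $y_{t+1}$ and $\gamma X_t+\hat f_v(t)$ have the same mark, and both cover $X_{t+1}$. The former is at least $Z(t+1)$ for large $t$, so the latter is too. This gives the second statement of (7), which we excluded.

In the second case, we may suppose that $m_t=m$ for all $t\ge T-1$, since otherwise $T=O(\sigma)$ already. Let $\nu(t)$ be the order of $\eta(t)$, a fixed affine function. The series $\Delta_{T-1}$ is negative, so its order is less than $m$. Since $\eta(T-1)\ge-\Delta_{T-1}$, we get $\nu(T-1)<m$.

If also $\nu(T)<m$, then for every $t>T$ the series $\Delta_t\ge\eta(T)$ is positive, with order less than $m$. Replacing $y_t$ by $X_t$ does not change its sign. This gives the first statement of (7), also excluded. Hence $\nu(T-1)<m\le\nu(T)$, and the observation gives $T=O(\sigma)$. The claim is proved.

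There is thus a fixed integer $M$ such that $y_{M\sigma}\ge Z(M\sigma)$. Let $P$ be a regular solution of $P(t+1)=\gamma P(t)+\hat f_v(t)$. The last inequality is equivalent to $y_\sigma\ge Z'(\sigma)$, where

$$Z'(t)=P(t)+\gamma^{-(M-1)t}\big(Z(Mt)-P(Mt)\big).$$

This sequence is regular. It is a target, because $Z'(t)$ is a monomial multiple of $Z(Mt)$ minus a finite sum of monomial multiples of estimated inputs. By induction, $U^b_{\sigma'}(s)\ge Z'(\sigma')$ at some time $\sigma'=O(b)$. Following $v$ then gives $U^b_{M\sigma'}(s)\ge Z(M\sigma')$. □

**Step 3: the case of a stabilizing mark.** By Fact 2, $\theta^b_s$ is nondecreasing in $b$. Suppose that, for some $s\ne o$, it is constant for $b\ge b_0$. If it is infinite, Fact 3 finishes the proof.

Otherwise, take $b$ large and then $T$ large. The mark of $U^b_T(s)$ comes from an input on a tight path. So

$$\theta^{b_0}_s(T)=\operatorname{val}\gamma_w+\theta_a(\tau),$$

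where $wa$ is a live path from $s$, the action $a$ belongs to some $A_{s'}$ with $s'\ne o$, and $\tau=T-|w|-1\ge b$. Applying (6) for $b_0$ along this path forces $\theta^{b_0}_{s'}(\tau+1)=\theta_a(\tau)$.

For some action $a$ this happens at infinitely many $\tau$, hence identically. The function $\theta_a$ is heavy for $f_a$. By Fact 4 and (2), $\theta^{b_0}_{s'}$ is heavy for $V(s')$. By Fact 3, $V(s')$ is tame.

**Step 4: the case of moving marks.** Suppose that $\theta^b_s$ stabilizes for no $s\ne o$. If the loop in Proposition 3(b) were the loop at $o$ for all large $b$, then $\theta^b_s$ would take finitely many values, and would stabilize. So some loop $u$, at a state $s\ne o$, is eventually tight for $U^b$ for every $b$ in an infinite set $\mathcal B$. Dividing all values at time $t$ by $\gamma_u^t$, assume $\gamma_u=1$.

For $b\in\mathcal B$ and large $t$,

$$\theta^b_s(t+1)=\min\big(\theta^b_s(t),\theta_u(t)\big).$$

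If the upper bound $\theta_u$ were attained identically for one $b$, the marks would stabilize. Hence $\theta^b_s$ is a constant $m_b<\theta_u$.

The $m_b$ lie in a common lattice and increase without stabilizing. So, for some $i$, their first $i-1$ coordinates stabilize and their $i$-th coordinate tends to infinity. Discard the finitely many $b$ that precede this stabilization. Let $\beta(j)$ be the vector consisting of the $i-1$ limiting coordinates, then $j$, then zeros.

An affine function that is eventually at least $m_b$, for every $b$, is eventually at least $\beta(\xi t)$ for some $\xi>0$. In particular, we can fix a rational $\varepsilon>0$ with $\theta_u(t)\ge\beta(2\varepsilon t)$ for large $t$.

*The regular approximation.* Let $P$ be a regular solution of $P(t+1)=P(t)+\hat f_u(t)^\circ$. For $b\in\mathcal B$, we eventually have $U^b_t(s)^\circ=P(t)+c_b$ with $c_b\in K$. By Fact 1, $c_b$ and $c_{b'}$ agree below $m_b$ when $b'\ge b$. So some $c\in K$ agrees with every $c_b$ below $m_b$. Put

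$$W=P+c,\qquad e_t=V_t(s)-W(t).$$

Then $\operatorname{val}e_t$ eventually exceeds each $\beta(j)$. Playing $u$ gives $e_{t+1}\ge e_t+r_t$, where $r_t=f_u(t)-\hat f_u(t)^\circ$ has valuation at least $\beta(2\varepsilon t)$. Summing from $t$ to a sufficiently late time yields

$$e_t\le z_t\quad\text{for some }z_t\text{ with }\operatorname{val}z_t\ge\beta(2\varepsilon t).\tag{8}$$

*Applying the Lemma.* Take $Z(t)=W(t)+x^{\beta(\varepsilon t)}$. For $b\in\mathcal B$ and large $t$, the series $U^b_t(s)^\circ$ and $Z(t)$ agree below $m_b$, so $U^b_t(s)\ge Z(t)$. By Fact 2, every $U^b$ reaches $Z$. The Lemma gives, for every large $b$, a time $T\in[b,Cb]$ with $U^b_T(s)\ge Z(T)$.

Let $m$ be the mark of this estimate. By (8),

$$\tfrac12x^{\beta(\varepsilon T)}\le Z(T)-V_T(s)\le U^b_T(s)-V_T(s).$$

The last series has order at least $m$. Hence $m\le\beta(\varepsilon T)$ and $\operatorname{val}e_T\ge m$.

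For $t\ge T$, the matrix $Y=V_T(s)+\sum_{T\le\tau<t}f_u(\tau)$ agrees with $W(t)$ below $m$. It satisfies $Y\le V_t(s)\le W(t)+z_t$, so $V_t(s)$ agrees with both $Y$ and $W(t)$ below $m$. With Fact 1 and (2), we obtain

$$\operatorname{val}e_t\ge m,\qquad N\big(V_t(s),\beta(\varepsilon Cb)\big)\ge\rho^b\qquad\text{for all }t\ge Cb.\tag{9}$$

*A lower bound on $m$.* For $j\in\mathbb N$, let $\tau(j)$ be the least nonnegative integer such that

$$\operatorname{val}\gamma_w+\theta_a(\tau)\ge\beta(j)$$

for all live paths $wa$ from $s$ and all $\tau\ge\tau(j)$. It is finite, by (6) applied to an index whose limiting mark at $s$ exceeds $\beta(j)$.

The vectors of action counts of these paths form a semilinear set [11], and the semilinear sets are exactly the sets definable in Presburger arithmetic [10]. The graph of $\tau(\cdot)$ is therefore semilinear, which implies $\tau(j)=O(j)$. For large $b$, the mark $m$ has the form $\operatorname{val}\gamma_w+\theta_a(\tau)$ with $wa$ live and $\tau\ge b$. Thus $m\ge\beta(\kappa b)$ for a fixed $\kappa>0$.

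*Conclusion.* Apply (9) with $b=\lfloor\zeta t/C\rfloor$, for arbitrary $0<\zeta\le1$. It shows that $\beta(\xi t)$ is heavy for $V(s)$ for every rational $\xi>0$. For small $\xi$, it also shows that $V_t(s)$ and $W(t)$ agree below $\beta(\xi t)$. This proves (T2).

Finally, an affine function either is less than some $m_b$, in which case Fact 3 applies, or is at least some $\beta(\xi t)$, in which case it is heavy. This proves (T1). □

### Proof of Proposition 5

Take a counterexample with $k$ minimal, and then with $|S|$ minimal.

**Step 1: reductions.** No component is tame along any progression. Otherwise, sample along that progression and absorb the component into the inputs. By minimality, all components are tame along a finer progression. Equation (3) and Proposition 2 then propagate tameness to the other residue classes.

Every sampling is therefore again a minimal counterexample. Each time we replace the system by a sampling, and initially, we delete the actions that are optimal only finitely often.

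The graph of nonzero coefficients is strongly connected, since a proper closed set of states would form a smaller system. By Proposition 4, some action branches. Consequently:

(∗) For each $s$, there is a plan of some length $q$ from $s$ whose coefficient on $s$ has at least two lines.

Indeed, go from $s$ to the branching action and return to $s$ along each of two branches. Then repeat each of the two closed paths up to a common length.

If $k=0$, matrices are nonnegative integers, and (∗) gives $V_{t+q}(s)\ge2V_t(s)$. So $V(s)$ is eventually zero or grows exponentially along a progression. Both make it tame there. Hence $k\ge1$.

Call the first coordinate of a cost its *level*, and write $X^{(j)}$ for the coefficient of $x_1^j$ in $X$. Let $h_t(s)$ be the least level in $V_t(s)$. By (T2), the valuation of each input is eventually affine or infinite. The monomials $x_1^{h_t(s)}$ therefore solve a deterministic system with regular inputs, after adding a state of value zero.

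By Propositions 3 and 1, after sampling, each $h_t(s)$ is eventually affine. It is finite because no component is tame. Strong connectivity gives these functions a common slope. Dividing $V_t(s)$ by $x_1^{h_t(s)}$ thus gives another system of the form (3). Every $V_t(s)$ now has least level 0, so all coefficients and inputs have nonnegative levels.

Let $G$ have an arc $s\to s'$ when $g^{(0)}_{a,s'}\ne0$ for some $a\in A_s$. Sampling can only shrink the transitive closure of $G$. Pass to a sampling for which this closure is minimal.

Let $H$ be a strongly connected component of $G$ that contains a cycle, and let $q\ge1$. Form a graph on $H\times\mathbb Z/q$ with an arc $(s,r+1)\to(s',r)$ when some $a\in A_s$ with $g^{(0)}_{a,s'}\ne0$ is optimal in (3) for infinitely many $t\equiv r$. Then:

(∗∗) This graph is strongly connected.

Indeed, sampling along the class $r$ leaves the closure unchanged, and an optimal plan uses optimal actions on each of its branches. So $(s,r)$ reaches $(s',r)$ by a nonempty path, for all $s,s'\in H$. Such a path stays in $H$ and visits every residue.

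**Step 2: each fixed level is regular.** We prove the following by induction on $j\ge0$.

> All $V^{(j)}(s)$ and $f_a^{(j)}$ are eventually regular and have polynomially many lines. For large $t$, every action in $A_s$ has a value whose level-$j$ part is $V^{(j)}_{t+1}(s)$.

Assume this for the levels below $j$. The cutoff of $f_a$ is heavy or infinite, so its level is eventually at least $j$. Its regular approximation has no term with $\lambda<0$, because $f_a$ has nonnegative levels. The level-$j$ part of that approximation is therefore eventually $R_{0,j}$. Since the lower levels have polynomially many lines, $f_a^{(j)}$ inherits (T1) and (T2) from $f_a$.

All actions tie on the lower levels. Hence $V^{(j)}$ solves a system in $k-1$ variables, with coefficients $g^{(0)}$ and tame inputs. By minimality of $k$, it is tame along the classes modulo some $q$.

Suppose that some function is heavy for $V^{(j)}(s)$ along one class. Then $V^{(j)}(s)$ has a finite cutoff $\theta$ there, and $V(s)$ satisfies (T2) with cutoff $(j,\theta)$. It also satisfies (T1): functions of level eventually below $j$ are light, those of level eventually above $j$ are heavy, and those of level $j$ are covered by (T1) for $V^{(j)}(s)$. This contradicts Step 1.

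So $V^{(j)}(s)$ is eventually regular on each class and has polynomially many lines. Each $a\in A_s$ is optimal infinitely often, and at those times the lines of $f_a^{(j)}(t)$ occur in $V^{(j)}_{t+1}(s)$. Thus no function is heavy for $f_a^{(j)}$, which is also eventually regular with polynomially many lines. By Proposition 1(b), an action that is optimal infinitely often in a class attains the level-$j$ part at all large times in that class.

At $j=0$, this implies that for every component $H$ of $G$, every $s\in H$ and every $a\in A_s$,

$$\text{the matrices }g^{(0)}_{a,s'},\ s'\in H,\text{ have at most one line in total.}\tag{10}$$

Otherwise, (∗∗) gives two closed paths that start with different lines of $a$. Let their lengths be $n_1,n_2$. Along one residue class, the number $L_t\ge1$ of lines of $V_t^{(0)}(s)$ then satisfies $L_t\ge L_{t-n_1}+L_{t-n_2}$. This contradicts polynomial growth.

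It remains to remove the period $q$ at level $j$. Treat the components of $G$ successors first. On the current component $H$, by (10),

$$V^{(j)}_{t+1}(s)=\max_a\big(\gamma_aV_t^{(j)}(s_a)+R_a(t)\big),$$

where $R_a$ is regular, $\gamma_a$ is a monomial or zero, and $s_a\in H$. If $H$ has no cycle, this is a maximum of regular sequences, and we are done.

Otherwise, let $W_r(s)$ be the regular sequence that eventually equals $V^{(j)}(s)$ on the class $r$. Let $\bar W(s)$ be the eventually largest of the $W_r(s)$. The inequalities

$$W_{r+1}(s)(t+1)\ge\gamma_aW_r(s_a)(t)+R_a(t)$$

hold for large $t\equiv r$, hence for all large $t$. They therefore also hold with $\bar W$ on both sides. For an action that is optimal infinitely often in the class $r$, the displayed inequality is an identity. So, along each arc of the graph in (∗∗), the equality $W_{r+1}(s)=\bar W(s)$ implies $W_r(s_a)=\bar W(s_a)$. By strong connectivity, $W_r(s)=\bar W(s)$ for all $r$ and all $s\in H$.

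Thus $V^{(j)}$ is eventually regular. Every action attains its level-$j$ part infinitely often, hence at all large times. This completes the induction.

**Step 3: level $j$ settles by time $O(j+1)$.** Sum the regular sequences of Step 2 over all levels, multiplying level $j$ by $x_1^j$. This gives regular sequences $W(s)$ and $F_a$. By Proposition 1(b), applied level by level,

$$W(s)(t+1)=\sum_{s'}g_{a,s'}W(s')(t)+F_a(t)\qquad\text{for all }t\text{ and all }a\in A_s.\tag{11}$$

The cutoff of $f_a$ eventually exceeds every fixed level, so it is infinite or its level has positive slope. The regular approximation of $f_a$ consists of $F_a$ and terms with $\lambda>0$. Hence, for some $\varepsilon>0$ and all large $t$, every level in $f_a(t)-F_a(t)$ is at least $\varepsilon t$.

Put $e_t=V_t-W(t)$. Let $T>j/\varepsilon$ be beyond the fixed time from which the equations and the last bound hold. Suppose that the levels of $e$ below $j$ vanish from time $T$ on. Subtracting (11) from (3) gives

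$$e^{(j)}_{t+1}(s)=\max_a\sum_{s'}g^{(0)}_{a,s'}\,e^{(j)}_t(s')\qquad(t\ge T).$$

Treat the components of $G$ successors first. Once $e^{(j)}$ has vanished on those preceding $H$ in this order, (10) shows that its vector of signs on $H$ evolves by a fixed map of $\{-1,0,1\}^H$. Zero is a fixed point of this map, and Step 2 says that it is reached. It is therefore reached within $3^{|H|}$ steps.

So $e^{(j)}$ vanishes from time $T+|S|3^{|S|}$ on. By induction, it vanishes from a time $O(j+1)$. Consequently, for some $\varepsilon'>0$ and all large $t$, the matrix $V_t(s)$ and the values of all actions producing it agree with $W(s)(t)$ on the levels below $\varepsilon't$.

**Step 4: counting lines.** Take a plan as in (∗), of length $q$, and let $D\ge1$ bound the levels of its two returning lines. Let $n_t(j)$ count the lines of $V_t(s)$ of level at most $j$. By Step 3, the value of the plan agrees with $V_{t+q}(s)$ on the levels below $\varepsilon't$. Hence

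$$n_{t+q}(j+D)\ge2n_t(j)\qquad\text{whenever }j+D<\varepsilon't.$$

For any sufficiently small $\zeta>0$, apply this $\lfloor\zeta t\rfloor$ times, starting from $n_{t-q\lfloor\zeta t\rfloor}(0)\ge1$. We get $n_t(D\zeta t)\ge2^{\lfloor\zeta t\rfloor}$.

Thus every affine function whose level has positive slope is heavy for $V(s)$. All other affine functions are light, by Step 2. Step 3 then gives (T2). So $V(s)$ is tame, contradicting Step 1. □

### Proof of Theorem 1

Equation (1) is a system with zero inputs. By Propositions 5 and 2(a), all $Q_E(s,a)$ are tame along the classes modulo some $p$. Apply Proposition 2(b) to each pair of actions on each class.

Its first alternative is case 1. In its second alternative, the matrices are equal, or they agree below a function $\theta$ that is heavy for both. In the latter case they share their first $\min(N(Q_E(s,a),\theta),N(Q_E(s,a'),\theta))$ lines, and this number is exponential in $E$. This is case 2. There are finitely many comparisons, so common constants can be chosen. □

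### Proofs of Theorem 2 and Corollary 1

For each $s$ and $r$, choose an action $\delta_r(s)$ that is optimal at infinitely many horizons in the class $r$. It is never the loser in case 1 of Theorem 1. Hence, for $t\ge E_0$ in this class, $Q_t(s,\delta_r(s))$ and $V_t(s)$ have the same first $\lfloor\rho^t\rfloor$ lines.

Choose $C$ such that $t>C\log(2l)$ implies $t\ge E_0$ and $\rho^t\ge l$. The first $l$ lines of a Bellman update depend only on the first $l$ lines of its arguments. Theorem 2 follows by induction on the number of remaining steps.

Corollary 1(a) is immediate from Theorem 1. Under the hypothesis of (b), a matrix that shares its first $\lfloor\rho^E\rfloor$ lines with $V_E(s)$ equals $V_E(s)$ when $E$ is large. The optimal actions in the class $r$ are then exactly those whose comparison with $\delta_r(s)$ falls in case 2. □
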